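# Vicinal Discriminators for Continuous Conditional GANs: Minimax Error Bounds and a Twin Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous conditional GAN trains its discriminator with a hard or a soft vicinal loss (HVDL or SVDL). Ding, Wang, Xu, Welch and Wang bound its error by the approximation error $A$ of the hypothesis space plus a remainder. With $N$ samples, that remainder is at best of order $N^{-1/3}$ for HVDL and $N^{-1/4}$ for SVDL. We determine the optimal remainder. Suppose the distributions are Lipschitz in the label in total variation, and the discriminators have bounded pseudo-dimension at each fixed label. For $A\le1$, both losses attain $(A\log(e/A)/N)^{1/3}+(\log N/N)^{1/2}$, and no rule that selects a member of the hypothesis space does better. We then introduce a twin loss, which trains two discriminators and averages them. Its remainder is $(\log N/N)^{1/2}$ whatever the value of $A$, and $(\log N/N)^{2/3}$ if the distributions are Lipschitz in Hellinger distance. These rates are minimax optimal, including the logarithms and the dependence on dimension and smoothness. The twin rates are also attained with data-driven hyper-parameters.

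## 1 Introduction

The *continuous conditional generative adversarial network* (CcGAN) of Ding et al. [1] models images given a scalar label. Few images share any one label, so its discriminator borrows images from a vicinity of radius $\kappa$, following vicinal risk minimization [2], and perturbs labels with Gaussian noise of scale $\sigma$. Theorems 1 and 2 of [1] bound the resulting error. They leave two problems.

**(P1)** The remainders are large. For bounded label densities they are at best of order $\kappa+(N\kappa)^{-1/2}$ for HVDL and $\kappa+\kappa^{-1}N^{-1/2}$ for SVDL. Optimizing $\kappa$ gives $N^{-1/3}$ and $N^{-1/4}$. No lower bound is given, and a refined choice of hyper-parameters is left to future work.

**(P2)** The remainders do not involve the size of the hypothesis space, because the proofs apply Hoeffding's inequality to a supremum. Without a capacity term the statements fail (Remark 1). We include such a term and show that our dependence on it is optimal.

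Several other works analyze vicinal training. Zhang et al. [3] give generalization bounds for Lipschitz classes. Ding et al. [4] bound the local bias and variance of adaptive vicinities, and VE-cGAN [5] gives a dimension-independent generalization bound for Barron-space discriminators. To our knowledge, neither fast rates nor minimax rates were known for the error studied in [1]. The exponents $1/3$ and $1/2$ have analogues in agnostic and realizable classification under drift [6]. The exponent $1/2$ also appears for Lipschitz classes under logarithmic loss [7], and [8] proves fast rates for weighted risk minimization with nonstationary data.

Our contributions are as follows.

- In Section 2 we define the twin loss.
- In Section 3 we improve the bounds for the original HVDL and SVDL minimizers (Theorem 1) and prove a faster bound for the twin discriminator (Theorem 2). Both keep the coefficient one in front of $A$. Neither needs a convex hypothesis space or a lower bound on any density.
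- In Section 4 we prove matching lower bounds (Theorem 3) and give an optimal data-driven choice of $\kappa$ and $\sigma$ (Theorem 4).

For ordinary i.i.d. learning, Audibert [9] showed that mixing two hypotheses yields fast rates with high probability. The twin loss is a two-point form of the $Q$-aggregation criterion [10]. We use the offset complexities of [11], which were extended to logarithmic loss in [12] and to high-probability bounds in [13]. Those results concern ordinary empirical measures. A vicinal estimate is biased, has random normalizers, and puts weight on labels whose vicinities are nearly empty. Our main technical step, Lemma 1, handles all three effects.

## 2 From Vicinal Losses to the Twin Loss

### 2.1 Hard and Soft Vicinal Losses

The index $s\in\{r,g\}$ denotes real or generated data. The law $P_s$ on $\mathcal X\times[0,1]$ has label density $p_s$, extended by zero to $\mathbb R$. Its conditional laws $P_{s,y}$ have densities $p_s(x|y)$. We observe two independent i.i.d. samples $(X_i^s,Y_i^s)_{i\le N^s}$ and put $N=\min(N^r,N^g)$. We write $\mu f=\int f\,d\mu$.

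Let $\ell_r(D)=-\log D$ and $\ell_g(D)=-\log(1-D)$. The discriminator loss
$$\mathcal L(D)=\sum_sP_s\,\ell_s(D)$$
is minimized by $D^*=dP_r/d(P_r+P_g)$. The hypothesis space $\mathcal D$ consists of measurable maps $\mathcal X\times\mathbb R\to(0,1)$. Let $\widetilde D$ minimize $\mathcal L$ over $\mathcal D$, and set
$$\mathcal E(D)=\mathcal L(D)-\mathcal L(D^*),\qquad A=\mathcal E(\widetilde D).$$

Fix $\kappa,\sigma\in(0,1]$. The hard weight is $w(u,y)=\mathbf 1\{|u-y|\le\kappa\}$. The soft weight is $w(u,y)=e^{-(u-y)^2/\kappa^2}$, which corresponds to $\nu=\kappa^{-2}$ in [1]. With $K_\sigma$ the $\mathcal N(0,\sigma^2)$ density and $0/0=0$, put
$$\hat p_s(y)=\frac1{N^s}\sum_iK_\sigma(y-Y_i^s),\qquad W_i^s(y)=\frac{w(Y_i^s,y)}{\sum_jw(Y_j^s,y)}.$$
The vicinal estimate of $P_s$ and the vicinal loss are
$$\widehat P_sf=\int_{\mathbb R}\hat p_s(y)\sum_iW_i^s(y)f(X_i^s,y)\,dy,\qquad \widehat{\mathcal L}(D)=\sum_s\widehat P_s\,\ell_s(D).\tag{1}$$
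The two weights give HVDL and SVDL. All our upper bounds hold for both. We write $\widehat D$ for any minimizer of $\widehat{\mathcal L}$ over $\mathcal D$.

### 2.2 The Twin Loss

For $D_1,D_2\in\mathcal D$, define
$$\widehat{\mathcal T}(D_1,D_2)=\tfrac14\widehat{\mathcal L}(D_1)+\tfrac14\widehat{\mathcal L}(D_2)+\tfrac12\widehat{\mathcal L}\Big(\frac{D_1+D_2}2\Big).\tag{2}$$
A pair is *$\rho$-stable* if replacing one of its members by another element of $\mathcal D$ cannot lower $\widehat{\mathcal T}$ by more than $\rho$. We then call $\overline D=(D_1+D_2)/2$ a *twin discriminator*. A global minimizer is $0$-stable, and $\rho=0$ is understood unless $\rho$ is mentioned.

## 3 Error Bounds for the Trained Discriminators

We assume that the minimizers above exist and are measurable. We also assume that $\mathcal D$ is separable: it has a countable subset such that every member is a pointwise limit of a sequence from that subset. The letters $C,c$ denote positive absolute constants. The only further assumption in this section is the first one of [1].

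**(A1)** $\ell_r(D),\ell_g(D)\le U<\infty$ for all $D\in\mathcal D$. This forces $U\ge\log2$.

**Definition 1 (Effective dimension).** For a function class $\mathcal F$, let $\mathcal H_{\mathcal F}(u)$ be the logarithm of its $u$-covering number in $L_2(Q)$, maximized over finitely supported probability measures $Q$. Centers are taken in $\mathcal F$. For $\tau\in(0,1]$, put
$$d_\tau(\mathcal F)=\Big(\frac1\tau\int_0^\tau\sqrt{1+\mathcal H_{\mathcal F}(u)}\,du\Big)^2.$$
With $\mathcal F_s=\{\ell_s(D)/U:D\in\mathcal D\}$, the *slice* and *joint* dimensions are
$$d_\tau^{\rm sl}=\max_s\sup_{y\in[0,1]}d_\tau\big(\{f(\cdot,y):f\in\mathcal F_s\}\big),\qquad d_\tau^{\rm jt}=\max_sd_\tau(\mathcal F_s).$$

A $[0,1]$-valued class of pseudo-dimension at most $d$, where $d\ge1$, has $\mathcal H(u)\le Cd\log(e/u)$ [14]. Monotone transformations do not increase pseudo-dimension. So if every slice $\{D(\cdot,y):D\in\mathcal D\}$ has pseudo-dimension at most $d$, then
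$$d_\tau^{\rm sl}\le Cd\log(e/\tau).\tag{3}$$
This condition leaves the dependence on the label free. For example, the label embedding network may be arbitrarily complex, since at a fixed label its output is just a parameter vector.

**Definition 2 (Bias and stochastic terms).** For finite measures let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Put
$$b_1=\max_s\Big\{\|p_s-p_s*K_\sigma\|_1+\sup_{y,y'\in[0,1]}\frac{\|P_{s,y}-P_{s,y'}\|_1}{1+(y-y')^2/\kappa^2}\Big\}.$$
Define $b_2$ in the same way, with $H^2$ in place of both $L_1$ distances, so that $b_2\le b_1$. For fixed $\tau\in(0,1]$ and $\delta\in(0,1)$, put
$$v=\frac1N\Big[\min\Big\{\frac{d_\tau^{\rm sl}}\kappa,\ d_\tau^{\rm jt}\Big\}+\frac1\kappa+\frac1\sigma+\log\frac1\delta\Big].$$

Two lemmas lead to the error bounds.

**Lemma 1 (Lemma for the vicinal estimates).** *Let $\mathcal F$ be a separable class of maps $\mathcal X\times\mathbb R\to[-1,1]$ whose slice and joint dimensions are at most $32d_\tau^{\rm sl}$ and $32d_\tau^{\rm jt}$. Fix $s$ and $\epsilon\in(0,1]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
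$$|\widehat P_sf-P_sf|\le\epsilon\,(P_sf^2+\tau^2)+C\min\{b_1,\ b_2/\epsilon\}+Cv/\epsilon.\tag{4}$$

**Lemma 2 (Lemma for the twin loss).** *Under (A1), the average $\overline D$ of a $\rho$-stable pair satisfies, for every $D\in\mathcal D$,*
$$\widehat{\mathcal L}(\overline D)\le\widehat{\mathcal L}(D)-\frac1{32U}\sum_s\widehat P_s\big(\ell_s(\overline D)-\ell_s(D)\big)^2+2\rho.$$

**Theorem 1 (Error bound for HVDL and SVDL).** *Under (A1), with probability at least $1-\delta$,*
$$\mathcal L(\widehat D)-\mathcal L(D^*)\le A+CU\Big[b_1+\sqrt{(A/U+\tau^2)\,v}+v\Big].$$

**Theorem 2 (Error bound for the twin loss).** *Under (A1), with probability at least $1-\delta$, the average of every $\rho$-stable pair satisfies*
$$\mathcal L(\overline D)-\mathcal L(D^*)\le A+CU\big[b_2+\tau^2+v\big]+2\rho.$$

The proofs are in Supp. S.1–S.3.

**Remark 1 (A capacity term is necessary).** Let $P_r=P_g$, with the image uniform on $[0,1]$ and independent of a label with smooth density. Let $\mathcal D$ contain the constant $1/2$ and all functions of $x$ that equal $3/4$ on a finite union of rational intervals and $1/4$ elsewhere. Then $A=0$. Every minimizer of (1) takes values in $\{1/4,3/4\}$, so its error is $\log(4/3)$ for every $N$.

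With $\nu=1$ and $\sigma=N^{-1/5}$, the bound in [1, Theorem 2] is $o(1)+O(M^r+M^g)$. The Lipschitz constants $M^r,M^g$ may be taken arbitrarily small here, so that bound fails. The HVDL bound of [1] is infinite if labels with empty vicinities are counted. If labels are restricted to $[0,1]$, the same example contradicts it at $\kappa=1$.

**Remark 2 (Comparison with [1]).** Take $\tau=1$ and use only that $\mathcal E\le2U$ on $\mathcal D$. Theorem 1 then gives the remainder $CU(b_1+\sqrt v)$. This has the form intended in [1], with three gains:

- the factor $\log N$ in the term involving $\sigma$ is gone;
- $\log(1/\delta)$ is divided by $N$ instead of a local sample size;
- the SVDL term $\kappa^{-1}N^{-1/2}$ becomes $(N\kappa)^{-1/2}$.

If $p_s'$ is $L$-Lipschitz on all of $\mathbb R$, the first part of $b_1$ is at most $L\sigma^2/2$, as in [1]. Theorem 2 goes further by removing the square root from $v$.

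## 4 Minimax Rates and Hyper-parameter Selection

For $M\ge10$, let $\mathcal P_{\rm TV}(M)$ consist of the pairs $(P_r,P_g)$ with
$$\|P_{s,y}-P_{s,y'}\|_1\le M|y-y'|,\qquad\|p_s-p_s(\cdot-u)\|_1\le M|u|$$
for all $s,y,y',u$. For $\beta\in[1,2]$, let $\mathcal P_\beta(M)$ consist of those with
$$H^2(P_{s,y},P_{s,y'})\le M|y-y'|^\beta,\qquad H^2(p_s,p_s(\cdot-u))\le M|u|^\beta.$$
Thus $\mathcal P_{\rm TV}(M)\subset\mathcal P_1(M)$. The remaining assumptions of [1] are:

**(A2), (A3)** For $s=r,g$ respectively, $|p_s(x|y)-p_s(x|y')|\le g^s(x)|y-y'|$ with $\int g^s=M^s$.

**(A4)** $p_s'$ is $L^s$-Lipschitz on $[0,1]$.

They imply membership in $\mathcal P_{\rm TV}(M)$ with $M=\max_s\max\{M^s,29+3L^s\}$. Indeed, each outer third of $[0,1]$ contains a point where $p_s\le3$. Hence $|p_s'|\le9+L^s$ and $p_s\le10+L^s$, so $p_s$ has variation at most $29+3L^s$ on $\mathbb R$.

Fix $U\ge\log4$, an integer $d\ge1$, and $N^r=N^g=N$. Define
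$$R_{\rm in}(\mathcal P,a)=\sup_{(\mathcal X,\mathcal D)}\ \inf_{\check D}\ \sup_{(P_r,P_g)\in\mathcal P,\ A\le a}\mathbb E\big[\mathcal E(\check D)-A\big].$$
The first supremum is over hypothesis spaces that satisfy (A1) and whose slices have pseudo-dimension at most $d$. The infimum is over estimators with values in $\mathcal D$. Define $R_{\rm all}(\mathcal P)$ in the same way, allowing all estimators and all values of $A$. Let $h(u)=u\log(e/u)$, which increases on $[0,1]$ from $0$ to $1$.

**Theorem 3 (Minimax rates).** *The following hold with constants depending only on $U$.*

*(i) If $z=Md/N\le1$ and $a\in[0,1]$, then*
$$R_{\rm in}(\mathcal P_{\rm TV}(M),a)\asymp\big(z\,h(a)\big)^{1/3}+h(z)^{1/2}.$$
*HVDL and SVDL attain this rate with suitable $\kappa=\sigma$. The rate for $a=1$ also holds with $A$ unrestricted.*

*(ii) For the same $z$, $R_{\rm all}(\mathcal P_{\rm TV}(M))\asymp h(z)^{1/2}$. The twin discriminator attains this rate.*

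*(iii) If $z=M^{1/\beta}d/N\le1$, then $R_{\rm all}(\mathcal P_\beta(M))\asymp h(z)^{\beta/(\beta+1)}$. The twin discriminator attains this rate, whereas $R_{\rm in}(\mathcal P_\beta(M),1)\ge c(d/N)^{1/3}$.*

*(iv) If (A2)–(A4) are imposed as well, with $M^s=M$ and $L^s=4\pi^2$, the lower bounds in (i) and (ii) hold with $u$ in place of $h(u)$.*

To remove the need to know $M$, $\beta$ and $d$, suppose each sample has size $2N$. On the first halves, train a twin discriminator for each $\kappa=\sigma=2^{-i}$, $0\le i\le\log_2N$, and call the resulting set $\mathcal D'$. On the second halves, minimize (2) over pairs from $\mathcal D'$, using ordinary empirical measures in place of $\widehat P_s$. Output the average of the chosen pair.

**Theorem 4 (Data-driven hyper-parameters).** *This estimator attains the rates of $R_{\rm all}$ in Theorem 3(ii) and (iii) simultaneously for all $M,\beta,d$ allowed there.*

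The proofs are in Supp. S.4 and S.5.

**Remark 3 (Scope of the optimality).** The logarithms are sharp on $\mathcal P_{\rm TV}$ and $\mathcal P_\beta$. Under the stronger assumptions (A2)–(A4), we prove optimality only up to these logarithms.

The lower bounds concern hypothesis spaces restricted through their slices. If all of $\mathcal D$ has pseudo-dimension $\bar d$, take $\kappa=\sigma=(MN)^{-1/2}$ and $\tau^2=1/N$ in Theorem 2. On $\mathcal P_{\rm TV}(M)$ the remainder is then at most
$$CU\Big[\sqrt{M/N}+\frac{\bar d\log(eN)+\log(1/\delta)}N\Big].$$
So for a fixed network, capacity enters only a lower-order term. We do not claim optimality in that smaller problem.

## 5 Conclusion

With suitable hyper-parameters, HVDL and SVDL are both minimax optimal among rules that select one discriminator, at every level of approximation error. The rate $N^{-1/3}$ is the cost of selecting a single member of a misspecified class. Training two members with the twin loss improves the exponent to $1/2$ under the smoothness assumptions of [1], and to $2/3$ under Lipschitz continuity in Hellinger distance. Neither exponent can be improved.

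# Supplementary Material

## S.1 Notation and Auxiliary Lemmas

The distance $H$ is a metric on finite measures, and $H^2$ is jointly convex. For $|f|\le1$ and $\epsilon\in(0,1]$, with $H=H(\mu,\mu')$,
$$\int(d\mu'-2d\mu)_+\le2H^2,\qquad\mu'f^2\le2\mu f^2+2H^2,\qquad|\mu'f-\mu f|\le\epsilon\mu f^2+\frac{2H^2}\epsilon.\tag{S1}$$
The first two follow from $b\le2a+2(\sqrt b-\sqrt a)^2$. The third follows from $|b-a|\le2\sqrt a\,|\sqrt b-\sqrt a|+(\sqrt b-\sqrt a)^2$.

Let $\eta=(\eta_i)$ be independent uniform signs. We use two published inequalities.

- **Dudley** [15, Corollary 2.2.8]. If a separable process $G$ has sub-Gaussian increments for a semimetric, its expected largest increment over pairs at distance at most $t$ is at most $C\int_0^t\sqrt{\log\mathsf N(u)}\,du$. Here $\mathsf N(u)$ is the covering number.
- **Maurey** [16, Theorem 3]. For convex $\Phi:\mathbb R^n\to\mathbb R$, let $\Psi(x)=\inf_{x'}\{\Phi(x-x')+|x'|^2/16\}$. Then $\mathbb Ee^{\Psi(\eta)}\,\mathbb Ee^{-\Phi(\eta)}\le1$. In particular, $\mathbb Ee^{\Psi(\eta)}\le e^{\mathbb E\Phi(\eta)}$.

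Given $\epsilon\in(0,1]$, let $\phi$ range over the two functions $\phi(u)=\pm u+\epsilon u^2/2$. Both vanish at $0$ and are 2-Lipschitz on $[-1,1]$. For finite measures $\xi_1,\dots,\xi_n$ and a separable class $\mathcal F$ of $[-1,1]$-valued functions, define
$$\mathfrak R(\xi_1,\dots,\xi_n)=\max_\phi\mathbb E_\eta\sup_{f\in\mathcal F}\sum_i\Big[\eta_i\,\xi_i\phi(f)-\frac\epsilon4\xi_if^2\Big].$$
This functional is convex and positively homogeneous. The next two lemmas adapt the offset method of [11]–[13] to weighted points and random measures.

**Lemma S.1.** *If $\xi_i=\alpha_i\delta_{z_i}$ with $0\le\alpha_i\le\alpha$ and $\sum_i\alpha_i\le1$, then $\mathfrak R\le C\big(\epsilon\tau^2+\alpha d_\tau(\mathcal F)/\epsilon\big)$.*

*Proof.* Put $\|f\|^2=\sum_i\alpha_if(z_i)^2$ and $G_f=\sum_i\alpha_i\eta_i\phi(f(z_i))$. For $f,f'\in\mathcal F\cup\{0\}$,
$$\mathbb Ee^{\lambda(G_f-G_{f'})}\le e^{2\lambda^2\alpha\|f-f'\|^2}.$$
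Take a $\tau$-net for $\|\cdot\|$ of log-cardinality at most $\mathcal H_{\mathcal F}(\tau)\le d_\tau(\mathcal F)$, and let $\pi f$ be a nearest net point. Since $\|f\|^2\ge\frac12\|\pi f\|^2-\tau^2$,
$$G_f-\tfrac\epsilon4\|f\|^2\le\big(G_{\pi f}-\tfrac\epsilon8\|\pi f\|^2\big)+(G_f-G_{\pi f})+\tfrac\epsilon4\tau^2.$$
At $\lambda=\epsilon/(16\alpha)$, the first bracket has exponential moment at most one at each net point. Its expected maximum is therefore at most $16\alpha d_\tau(\mathcal F)/\epsilon$. By Dudley's inequality, the expected supremum of the second bracket is at most
$$C\tau\sqrt{\alpha d_\tau(\mathcal F)}\le C\big(\epsilon\tau^2+\alpha d_\tau(\mathcal F)/\epsilon\big).\qquad\square$$

**Lemma S.2.** *Let $\xi_i$ be independent random measures, each of mass at most $\alpha$, with $\mathfrak R\le R$ almost surely. Put $\xi=\sum_i\xi_i$ and $\bar\xi=\mathbb E\xi$. With probability at least $1-2e^{-t}$, every $f\in\mathcal F$ satisfies*
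$$|\xi f-\bar\xi f|\le\epsilon\bar\xi f^2+2R+128\alpha t/\epsilon.$$

*Proof.* Fix a sign and the corresponding $\phi$, and let
$$T=\sup_f\big[\pm(\xi-\bar\xi)f-\epsilon\bar\xi f^2\big]=\sup_f\big[(\xi-\bar\xi)\phi(f)-\tfrac\epsilon2(\xi+\bar\xi)f^2\big].$$
Put $\lambda=\epsilon/(128\alpha)$. By Jensen's inequality, replacing $\bar\xi$ by an independent copy $\xi'$ of $\xi$ can only increase $\mathbb Ee^{\lambda T}$. Swapping $\xi_i$ and $\xi_i'$ according to $\eta_i$ preserves the joint law and the sum $\xi+\xi'$. Cauchy–Schwarz then gives
$$\mathbb Ee^{\lambda T}\le\mathbb E\exp\sup_f\big[\langle\eta,u(f)\rangle-\lambda\epsilon\,\xi f^2\big],\qquad u_i(f)=2\lambda\,\xi_i\phi(f).$$
Since $(\xi_i\phi(f))^2\le4\alpha\,\xi_if^2$, we have $4|u(f)|^2\le\frac{\lambda\epsilon}2\xi f^2$.

Condition on the $\xi_i$ and apply Maurey's inequality to $\Phi(x)=\sup_f[\langle x,u(f)\rangle-\frac{\lambda\epsilon}2\xi f^2]$. Here $\mathbb E_\eta\Phi(\eta)\le2\lambda R$, and
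$$\Psi(\eta)\ge\sup_f\big[\langle\eta,u(f)\rangle-\tfrac{\lambda\epsilon}2\xi f^2-4|u(f)|^2\big]\ge\sup_f\big[\langle\eta,u(f)\rangle-\lambda\epsilon\,\xi f^2\big].$$
Thus $\mathbb Ee^{\lambda T}\le e^{2\lambda R}$. Markov's inequality, applied for both signs, finishes the proof. $\square$

**Lemma S.3.** *Let $K(u,\cdot)$, $u\in[0,1]$, be probability densities on $\mathbb R$ or on a finite set. Suppose $\bar K=\sup_uK(u,\cdot)$ has integral $\Lambda<\infty$. For i.i.d. $Y_i\in[0,1]$, put $\hat q=N^{-1}\sum_iK(Y_i,\cdot)$ and $q=\mathbb E\hat q$. With probability at least $1-2e^{-t}$,*
$$H^2(\hat q,q)\le C(\Lambda+t)/N.$$

*Proof.* Take $\epsilon=1/2$ and let $\xi_i$ have density $K(Y_i,\cdot)/N$. Let $\mathcal F$ be a countable $L_1(\bar K)$-dense set of $[-1,1]$-valued functions. The function $S=N^{-1}\sum_i\eta_iK(Y_i,\cdot)$ satisfies $\mathbb E_\eta S^2\le\hat q\bar K/N$. Hence
$$\mathfrak R\le\mathbb E_\eta\int\sup_u\big[2|S||u|-\hat qu^2/8\big]=8\int\frac{\mathbb E_\eta S^2}{\hat q}\le\frac{8\Lambda}N.$$
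By density, the conclusion of Lemma S.2 extends to all measurable $|f|\le1$. Choose $f=(\hat q-q)/(\hat q+q)$ and put $\Delta=\int(\hat q-q)^2/(\hat q+q)$. We obtain $\Delta\le\Delta/2+C(\Lambda+t)/N$. Finally, $H^2(\hat q,q)\le\Delta$. $\square$

## S.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Drop the index $s$. Since $v$ decreases with the sample size, we may assume $N^s=N$. Put $t=\log(6/\delta)$ and $p_\sigma=p*K_\sigma$.

**Step 1: trimming the label estimate.** Partition $[0,1]$ into $m=\lceil1/\kappa\rceil$ equal intervals $I_j$. Their length lies in $[\kappa/2,\kappa]$. Let $N_j$ count the labels in $I_j$, and let $\mu_j=\int_{I_j}p$.

Apply Lemma S.3 to the Gaussian kernel, for which $\Lambda=1+1/(\sqrt{2\pi}\sigma)$, and to $K(u,j)=\mathbf 1\{u\in I_j\}$, for which $\Lambda=m$. With probability at least $1-4e^{-t}$,
$$H^2(\hat p,p_\sigma)\le Cv,\qquad\sum_j\big(\sqrt{\mu_j}-\sqrt{N_j/N}\big)^2\le Cv.\tag{S2}$$
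Condition on labels satisfying (S2). Then $H^2(\hat p,p)\le C(v+b_2)$. Define
$$\tilde p=\hat p\cdot\min\Big\{1,\ \frac{4N_j}{N\int_{I_j}\hat p}\Big\}\ \text{ on }I_j,\qquad\tilde p=0\ \text{ outside }[0,1].$$
Thus $\int_{I_j}\tilde p\le4N_j/N$. By (S1) and (S2), the mass removed is small:
$$\|\hat p-\tilde p\|_1\le\int(\hat p-2p)_++2\sum_j(\mu_j-2N_j/N)_+\le C(v+b_2).\tag{S3}$$

**Step 2: the weight of one observation.** Both weights satisfy $w(u,y)\le e^{1-(u-y)^2/\kappa^2}$, and $\sum_lw(Y_l,y)\ge N_j/e$ for $y\in I_j$. Write $\Gamma_i(y)=1+(y-Y_i)^2/\kappa^2$. For every $i$,
$$\int\tilde p\,W_i\,\Gamma_i\,dy\le\frac{4e}N\sum_j\sup_{y\in I_j}w(Y_i,y)\Gamma_i(y)\le\frac CN.\tag{S4}$$
The sum is bounded because the intervals have length at least $\kappa/2$ and $(1+u^2)e^{-u^2}$ is decreasing in $|u|$ and integrable. Inequality (S4) plays the role of Stone's condition [17], and the trimming makes it hold deterministically.

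Let $\xi_i(dx,dy)=\delta_{X_i}(dx)\,\tilde p(y)W_i(y)\,dy$. Given the labels, these measures are independent and have mass at most $C/N$. Their sum $\xi$ has conditional mean
$$\bar\xi(dx,dy)=\tilde p(y)\sum_iW_i(y)P_{Y_i}(dx)\,dy.$$
Note that $\sum_iW_i(y)=1$ wherever $\tilde p(y)>0$. By (S3),
$$|\widehat Pf-\xi f|\le C(v+b_2).\tag{S5}$$

**Step 3: the bias.** Put $Q(dx,dy)=\tilde p(y)P_y(dx)\,dy$. By convexity and (S4),
$$H^2(\bar\xi,Q)\le\sum_i\int\tilde p\,W_i\,H^2(P_{Y_i},P_y)\,dy\le Cb_2.$$
In the same way, $\|\bar\xi-Q\|_1\le Cb_1$. Also $H^2(Q,P)=H^2(\tilde p,p)\le C(v+b_2)$ by Step 1. Therefore $H^2(\bar\xi,P)\le C(v+b_2)$, and (S1) gives
$$\bar\xi f^2\le2Pf^2+C(v+b_2),\qquad|\bar\xi f-Pf|\le\epsilon Pf^2+C(v+b_2)/\epsilon.\tag{S6}$$

For a second estimate, let $F(y)=P_yf(\cdot,y)$ on $[0,1]$ and $F=0$ elsewhere. Then
$$|Qf-Pf|\le\|\tilde p-\hat p\|_1+\Big|\int(\hat p-p_\sigma)F\Big|+\|p_\sigma-p\|_1.$$
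By (S1) and (S2), the middle term is at most $\epsilon\int p_\sigma F^2+Cv/\epsilon$. Moreover $\int p_\sigma F^2\le Pf^2+b_1$. Hence
$$|\bar\xi f-Pf|\le\epsilon Pf^2+Cb_1+Cv/\epsilon.\tag{S7}$$

**Step 4: the fluctuation.** We bound $\mathfrak R(\xi_1,\dots,\xi_N)$ in two ways.

First, $\xi_i=\int\tilde p(y)W_i(y)\delta_{(X_i,y)}\,dy$, and $W_i\le e/N_j$ on $I_j$. Convexity and Lemma S.1, applied to each slice, give
$$\mathfrak R\le C\epsilon\tau^2+C\sum_{j:N_j>0}\frac{N_j}N\cdot\frac{d_\tau^{\rm sl}}{N_j\epsilon}\le C\epsilon\tau^2+\frac{Cd_\tau^{\rm sl}}{N\kappa\epsilon}.$$

Second, $\xi_i=\alpha_i\mathbb E\delta_{Z_i}$, where $\alpha_i\le C/N$ is the mass of $\xi_i$ and $Z_i$ has law $\xi_i/\alpha_i$. Terms with $\alpha_i=0$ are omitted. Since $\sum_i\alpha_i\le1$, convexity and Lemma S.1 give $\mathfrak R\le C\epsilon\tau^2+Cd_\tau^{\rm jt}/(N\epsilon)$.

By Lemma S.2, with conditional probability at least $1-2e^{-t}$, every $f\in\mathcal F$ satisfies
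$$|\xi f-\bar\xi f|\le\epsilon\bar\xi f^2+C\epsilon\tau^2+Cv/\epsilon.\tag{S8}$$

Combine (S5)–(S8), using $b_2\le\min\{b_1,b_2/\epsilon\}$. This gives (4) with $C\epsilon$ in place of the first $\epsilon$. Running the argument with $\epsilon/C$ completes the proof. $\square$

*Proof of Lemma 2.* Define the Jensen gap
$$J(D,D')=\tfrac12\widehat{\mathcal L}(D)+\tfrac12\widehat{\mathcal L}(D')-\widehat{\mathcal L}\Big(\frac{D+D'}2\Big)=\sum_s\widehat P_s\log\cosh\frac{\ell_s(D)-\ell_s(D')}2.$$
Then $2\widehat{\mathcal T}(D,D')=\widehat{\mathcal L}(D)+\widehat{\mathcal L}(D')-J(D,D')$. Stability gives
$$2\widehat{\mathcal T}(D_1,D_2)\le\widehat{\mathcal T}(D_1,D)+\widehat{\mathcal T}(D,D_2)+2\rho,$$
which rearranges to
$$\widehat{\mathcal L}(\overline D)\le\widehat{\mathcal L}(D)-\tfrac12\big[J(D_1,D)+J(D_2,D)\big]+2\rho.$$
Pointwise, $\ell_s(\overline D)$ lies between $\ell_s(D_1)$ and $\ell_s(D_2)$. The bracket is therefore at least $J(\overline D,D)$.

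Integrating $\tanh u\ge u/(1+u)$, valid for $u\ge0$, gives $\log\cosh u\ge u^2/(2+2|u|)$. So for $|u|\le U$,
$$\log\cosh(u/2)\ge\frac{u^2}{8+4U}\ge\frac{u^2}{16U},$$
where we used $U\ge\log2>2/3$. Applying this to $J(\overline D,D)$ proves the lemma. $\square$

## S.3 Proofs of the Error Bounds

Let
$$\mathcal G_s=\Big\{\frac{\ell_s((D_1+D_2)/2)-\ell_s(\widetilde D)}U:\ D_1,D_2\in\mathcal D\Big\},\qquad\mathcal G_s^2=\{f^2:f\in\mathcal G_s\}.$$
These classes take values in $[-1,1]$. The map $(u_1,u_2)\mapsto-\log\frac{e^{-u_1}+e^{-u_2}}2$ is 1-Lipschitz in each argument, and squaring is 2-Lipschitz on $[-1,1]$. So both classes have entropy at most $2\mathcal H_{\mathcal F_s}(u/4)$ at scale $u$, and the same holds slice by slice. Their dimensions are therefore at most 32 times those of $\mathcal F_s$, and Lemma 1 applies to them. We use it at confidence $\delta/4$, which changes $v$ by at most a factor of two.

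*Proof of Theorem 1.* We first derive the usual second-moment bound for logarithmic loss (compare [12]). For $D\in\mathcal D$, put $V_s=\ell_s(D)-\ell_s(D^*)\le U$. Then
$$\sum_sP_se^{-V_s}\le\int\big(D+(1-D)\big)\,d(P_r+P_g)=2.$$
For $u\le U$ we have $e^{-u}-1+u\ge u^2/(2+U)$. This follows from Taylor's formula if $u\le0$, and from $(2+u)e^{-u}\ge2-u$ if $u\ge0$. Consequently
$$\mathcal E(D)\ge\sum_sP_s(V_s+e^{-V_s}-1)\ge\frac1{2+U}\sum_sP_sV_s^2.\tag{S9}$$

Let $f_s=(\ell_s(\widehat D)-\ell_s(\widetilde D))/U\in\mathcal G_s$. Put $a_0=A/U$ and $\Delta=\sum_sP_sf_s=(\mathcal E(\widehat D)-A)/U\ge0$. Applying (S9) to $\widehat D$ and $\widetilde D$ gives
$$\sum_sP_sf_s^2\le\frac{2(2+U)}U(\Delta+2a_0)\le8(\Delta+2a_0).$$
Since $\sum_s\widehat P_sf_s\le0$, Lemma 1 yields
$$\Delta\le\epsilon(8\Delta+16a_0+2\tau^2)+Cb_1+Cv/\epsilon.$$
Take the deterministic value $\epsilon=\min\{1/16,\sqrt{v/(a_0+\tau^2)}\}$ and move $8\epsilon\Delta$ to the left. $\square$

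*Proof of Theorem 2.* Apply Lemma 1 to $\mathcal G_s^2$ with $\epsilon=1/2$. Since $f^4\le f^2$, every $f\in\mathcal G_s$ satisfies
$$P_sf^2\le2\widehat P_sf^2+C(b_2+\tau^2+v).$$
Now apply Lemma 1 to $\mathcal G_s$ with $\epsilon=1/64$ and substitute this bound:
$$P_sf\le\widehat P_sf+\tfrac1{32}\widehat P_sf^2+C(b_2+\tau^2+v).$$
For $f_s=(\ell_s(\overline D)-\ell_s(\widetilde D))/U$, Lemma 2 says that $\sum_s(\widehat P_sf_s+\frac1{32}\widehat P_sf_s^2)\le2\rho/U$. Sum over $s$ and multiply by $U$. $\square$

## S.4 Upper Bounds in Theorems 3 and 4

Put $z=M^{1/\beta}d/N$ and $\zeta=h(z)^{\beta/(\beta+1)}$, with $\beta=1$ in parts (i) and (ii). Since $z\le h(z)\le\min\{1,2\sqrt z\}$, we have $z\le\zeta\le\sqrt2\,z^{1/4}$. Hence
$$\tfrac14\log(e/z)\le\log(e/\zeta)\le\log(e/z).\tag{S10}$$

**Parts (ii) and (iii).** Take $\kappa=\sigma=(\zeta/M)^{1/\beta}$ and $\tau^2=\zeta$. By convexity, $H^2(p_s,p_s*K_\sigma)\le M\sigma^\beta$. Since $u^\beta\le1+u^2$ for $u\ge0$, it follows that $b_2\le2\zeta$. By (3) and (S10),
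$$v\le Ch(z)\,\zeta^{-1/\beta}\log(e/\delta)=C\zeta\log(e/\delta).$$
Theorem 2 bounds the remainder by $CU\zeta\log(e/\delta)$. Integrating the tail gives the bound in expectation.

**Part (i).** Put $\bar a=\max\{a,\zeta\}$ and $\bar\zeta=(zh(\bar a))^{1/3}$. By (S10), $\zeta^3/4\le zh(\zeta)\le\zeta^3$. Also $\bar\zeta^3\le\bar ah(z)=\bar a\zeta^2\le\bar a^3$. Thus
$$\bar\zeta\asymp(zh(a))^{1/3}+\zeta,\qquad\bar\zeta\le\bar a.\tag{S11}$$
Take $\kappa=\sigma=\bar\zeta/M$ and $\tau^2=\bar a$. Then $b_1\le2\bar\zeta$, and
$$v\le\frac{Cz\log(e/\bar a)}{\bar\zeta}\log\frac e\delta=\frac{C\bar\zeta^2}{\bar a}\log\frac e\delta.$$
We have $A/U\le2\bar a$, and for $a=1$ this needs no restriction on $A$. Theorem 1 gives the remainder $CU\bar\zeta\log(e/\delta)$, and we integrate the tail again. $\square$

*Proof of Theorem 4.* We have $\zeta^{1/\beta}=h(z)/\zeta\ge z$, so $(\zeta/M)^{1/\beta}\in[1/N,1]$. The grid contains a value within a factor of two of this radius. By the computation for parts (ii) and (iii),
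$$\mathbb E\min_{D\in\mathcal D'}\mathcal E(D)\le A+CU\zeta.$$

Condition on the first halves. The class $\mathcal D'$ satisfies (A1). Any finite class has $d_\tau(\mathcal F)\le1+\log|\mathcal F|$. Apply Lemmas S.1 and S.2 with $\xi_i=\delta_{(X_i,Y_i)}/N$ to the classes $\mathcal G_s,\mathcal G_s^2$ built from $\mathcal D'$. They give (4) for the ordinary empirical measures, with
$$b_1=b_2=0,\qquad\tau^2=1/N,\qquad v=\log(e|\mathcal D'|/\delta)/N.$$
Lemma 2 holds for any finite measures in place of $\widehat P_s$. The proof of Theorem 2 therefore shows that the output has conditional expected error at most
$$\min_{D\in\mathcal D'}\mathcal E(D)+CU\log(e|\mathcal D'|)/N.$$
The last term is at most $CU\zeta$, since $|\mathcal D'|\le1+\log_2N$ and $\zeta\ge N^{-2/3}$. $\square$

## S.5 Lower Bounds in Theorem 3

All lower bounds come from one family. It combines Lipschitz bumps in the label with a sparse choice among images. Sparse classes are a known source of logarithmic factors in minimax lower bounds; see [18].

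**Lemma S.4.** *Let $k\ge4$ be an integer, $0<\omega\le1/k$ and $0<\gamma\le1/2$. Put*
$$m=\Big\lceil\frac{11N\gamma^2\omega}{d\log k}\Big\rceil.$$
*There are a class $\mathcal D$ with values in $[1/4,3/4]$ and slices of pseudo-dimension at most $d$, and a finite family of pairs $(P_r,P_g)$, with the following properties.*

*(a) Both label densities equal $p(y)=2\sin^2(\pi y)$ on $[0,1]$.*

*(b) For all $\beta\in[1,2]$,*
$$\|P_{s,y}-P_{s,y'}\|_1\le4m\gamma\omega|y-y'|,\qquad H^2(P_{s,y},P_{s,y'})\le8\gamma^2\omega m^\beta|y-y'|^\beta.$$
*Assumptions (A2) and (A3) hold with any $M^s>4mk\gamma\omega$.*

*(c) $A\le\omega$, and $A=0$ if $\gamma=1/2$.*

*(d) Every estimator with values in $\mathcal D$ has $\mathbb E[\mathcal E(\check D)-A]\ge\gamma\omega/24$ for some member of the family. If $\gamma=1/2$, every estimator has $\mathbb E\,\mathcal E(\check D)\ge\omega/192$ for some member.*

*Proof.* **Construction.** Let $\mathcal X$ consist of the triples $(l,n,\iota)\in[d]\times[k]\times\{\pm1\}$ and one extra point. Let $\lambda$ give mass $\omega/(2d)$ to each triple and $1-k\omega$ to the extra point.

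Divide $[1/4,3/4]$ into $m$ equal intervals $I_j$. Let $\psi$ be the symmetric tent of height one on each $I_j$, and zero elsewhere. It is $4m$-Lipschitz. We have $\int_{I_j}\psi^2=1/(6m)$, and $1\le p\le2$ on $I_j$.

For $\theta\in[k]^{m\times d}$, set
$$\psi_\theta((l,n,\iota),y)=\iota\,\psi(y)\,\mathbf 1\{n=\theta_{jl}\}\qquad(y\in I_j),$$
and $\psi_\theta=0$ otherwise. The conditional densities with respect to $\lambda$ are
$$p_r(x|y)=1+\gamma\psi_\theta(x,y),\qquad p_g(x|y)=1-\gamma\psi_\theta(x,y).$$
They integrate to one by symmetry in $\iota$, and $D^*=(1+\gamma\psi_\theta)/2$.

Let $\mathcal D$ consist of all $D_\theta=(1+\psi_\theta/2)/2$. At a fixed label, two triples with the same $l$ receive at most three distinct pairs of values, so they cannot be shattered. The value at the extra point is constant. Each slice therefore has pseudo-dimension at most $d$.

**Smoothness.** For $q=1,2$,
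$$\|\psi_\theta(\cdot,y)-\psi_\theta(\cdot,y')\|_{L_q(\lambda)}\le\omega^{1/q}\min\{4m|y-y'|,2\}.$$
This is immediate within one interval. Otherwise, use that $\psi$ vanishes at a point between $y$ and $y'$.

The case $q=1$ gives the total variation bound. The densities are at least $1/2$, so the case $q=2$ gives
$$H^2(P_{s,y},P_{s,y'})\le2\gamma^2\omega\min\{2m|y-y'|,1\}^2\le8\gamma^2\omega m^\beta|y-y'|^\beta.$$
Finally, $p_s(x|\cdot)$ is $4m\gamma$-Lipschitz at each triple and constant at the extra point. The triples have total mass $k\omega$, which completes (b).

**Losses.** Below, integrals and the norm $\|\cdot\|$ refer to $L_2(\lambda(dx)p(y)dy)$. Let $\Delta(\theta,\theta')$ be the fraction of the $md$ coordinates where $\theta$ and $\theta'$ differ. Then
$$\|\psi_\theta\|^2\le\omega,\qquad\tfrac\omega3\Delta(\theta,\theta')\le\|\psi_\theta-\psi_{\theta'}\|^2\le\tfrac{2\omega}3\Delta(\theta,\theta').\tag{S12}$$
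We have $\mathcal E(D)=2\int\mathrm{kl}(D^*,D)$, where the Bernoulli divergence satisfies
$$2(u-u')^2\le\mathrm{kl}(u,u')\le\frac{(u-u')^2}{u'(1-u')}.$$
Thus $\mathcal E(D_\theta)\le\frac23\|\psi_\theta\|^2$. Also $D_\theta=D^*$ when $\gamma=1/2$. This proves (c).

Under the parameter $\theta$,
$$\mathcal L(D_{\theta'})=2\log2-\int\log(1-\psi_{\theta'}^2/4)-\gamma\int\psi_\theta\log\frac{1+\psi_{\theta'}/2}{1-\psi_{\theta'}/2}.$$
The first integral does not depend on $\theta'$. In the second, a coordinate where $\theta$ and $\theta'$ differ contributes zero. A coordinate where they agree contributes the same amount as for $\theta'=\theta$. That amount is at least $\omega/(6md)$, since $\log\frac{1+u/2}{1-u/2}\ge u$ on $[0,1]$. Hence $D_\theta$ minimizes $\mathcal L$ over $\mathcal D$, and
$$\mathcal E(D_{\theta'})-A\ge\gamma\omega\,\Delta(\theta,\theta')/6.\tag{S13}$$
If $\gamma=1/2$ and $D$ is arbitrary, let $D_{\theta'}$ be a member of $\mathcal D$ nearest to $D$. Then
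$$\mathcal E(D)\ge4\|D-D_\theta\|^2\ge\|D_{\theta'}-D_\theta\|^2\ge\omega\,\Delta(\theta,\theta')/48.\tag{S14}$$

**Testing.** Draw $\theta$ uniformly and condition on all coordinates but one. Bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence, and use (S12). Any two of the $k$ remaining laws of the $2N$ observations then have divergence at most
$$2N\cdot2\gamma^2\cdot\frac{2\omega}{3md}\le\frac14\log k.$$
By Fano's inequality, any estimate of that coordinate is wrong with probability at least
$$1-\frac{\frac14\log k+\log2}{\log k}\ge\frac14.$$
So $\mathbb E\Delta(\theta,\check\theta)\ge1/4$ for every estimator $\check\theta$. Now (d) follows from (S13) and (S14). $\square$

*Proof of the lower bounds in Theorem 3.* The density $p$ satisfies (A4) with constant $4\pi^2$. It also satisfies
$$\|p-p(\cdot-u)\|_1\le4|u|,\qquad H^2(p,p(\cdot-u))\le\min\{2,\pi^2u^2\}\le10|u|^\beta.$$
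So it meets every condition on the label density. It remains to choose the parameters of Lemma S.4.

**Parts (ii) and (iii).** Take $\gamma=1/2$, $k=\lceil40/\zeta\rceil$ and $\omega=1/k\in[\zeta/41,\zeta/40]$. By (S10), $\log k\ge\frac14\log(e/z)$. Hence
$$m\le1+\frac{M^{1/\beta}\zeta}{h(z)}\le2(M/\zeta)^{1/\beta}.$$
Thus $8\gamma^2\omega m^\beta\le M$, and $4m\gamma\omega\le M$ when $\beta=1$. The family lies in the required class and has $A=0$. Part (d) of the lemma gives the lower bound $c\zeta$ for all estimators.

For the last claim of (iii), take $k=4$, $\omega=1/4$ and $\gamma=\frac12(d/N)^{1/3}$. Then $m\le2(N/d)^{1/3}$, so $8\gamma^2\omega m^\beta\le2$. Part (d) gives $c(d/N)^{1/3}$.

**Part (i).** The family used for (ii) has $A=0$ and gives $c\zeta$. If $a\le\zeta$, then $\bar\zeta\le\zeta$ and we are done. If $a>\zeta$, take $k=\lceil40/a\rceil$, $\omega=1/k$ and $\gamma=\bar\zeta/(2a)$. By (S11), $\gamma\le1/2$. Moreover
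$$A\le a,\qquad\frac{\bar\zeta}{82}\le\gamma\omega\le\frac{\bar\zeta}{80},\qquad m\le1+\frac{M\bar\zeta^2}{zh(a)}\le\frac{2M}{\bar\zeta}.$$
Thus $4m\gamma\omega\le M$, and part (d) gives $c\bar\zeta$. By (S11), this is the stated rate.

**Part (iv).** Put $a'=\max\{a,\sqrt z\}$ and $\zeta'=(za')^{1/3}\le a'$. Take $k=4$, $\omega=a'/40$ and $\gamma=\zeta'/(2a')$. Then $m\le2M/\zeta'$ and $4mk\gamma\omega\le2M/5$, so (A2) and (A3) hold.

If $a\le\sqrt z$, then $\gamma=1/2$ and $A=0$. Otherwise $A\le\omega\le a$. Part (d) gives $c\zeta'\asymp(za)^{1/3}+\sqrt z$ for estimators with values in $\mathcal D$. Taking $a=0$, it gives $c\sqrt z$ for all estimators. $\square$
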